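\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\be}{\mathbf e}
\newcommand{\tr}{\operatorname{tr}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\title{Target Networks Can Make On-Policy TD Learning Diverge:\\ A Sharp Step-Size Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Linear temporal-difference (TD) learning with on-policy samples is the standard case in which bootstrapping is safe, and freezing the target for $K$ steps is meant to make it safer. We show that freezing can instead cause divergence. For features of norm at most one, every step size $\alpha\le1$ is stable if the updates are sampled but the target is not frozen, or if the target is frozen but the updates are exact. When sampling and freezing are combined, the largest step size that is safe for all periods and all problems is $\Theta\big((1-\gamma)\log\frac1{1-\gamma}\big)$ as the discount factor $\gamma$ tends to one. Below this threshold we prove a finite-time mean-square bound for every $K$, however ill-conditioned the features. Above it we construct finite ergodic chains with zero rewards on which the iterates grow exponentially, almost surely and from every nonzero initialization. No step size controls any moment above the second for all periods. Moving the target only halfway at each refresh restores mean-square stability at a constant step size.
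\end{abstract}

\noindent\textbf{Index Terms---} Reinforcement learning, target networks, multiplicative noise, stochastic stability

\section{Introduction}

Temporal-difference (TD) learning~\cite{sutton} estimates a value function by regressing it onto a target built from the estimate itself. This feedback can be unstable when the samples are off-policy~\cite{baird} or the approximator is nonlinear~\cite{tvr}. With on-policy samples and linear features, TD converges~\cite{tvr,bhandari}, and under i.i.d.\ sampling one constant step size works for all problems and discount factors~\cite{ls}. Deep reinforcement learning adds a \emph{target network}, a copy of the parameters that is refreshed every $K$ updates~\cite{mnih}.

Most of the theory of target networks explains how they add stability~\cite{leehe,zhang,fellows,asadi,lee}. Van der Werf, Rozada and Marques~\cite{source} recently treated sampled updates with any $K$, allowing the sampling error to grow with both copies of the parameters. Their sufficient condition and their error floor do not depend on $K$, and they note that the actual stability region may behave differently. This leaves a basic question open even for linear on-policy learning: \emph{if TD is stable, is it still stable once its target is frozen?} We return to the related work in Section~\ref{sec:disc}.

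In this work, we answer the question in the negative and determine how much stability is lost. Write $H=1/(1-\gamma)$. Our contributions are:

\smallskip
\noindent\textbf{C1)} Proving that a target network can make on-policy linear TD diverge almost surely at step sizes of order $H^{-1}\log H$, although the expected iterates converge.

\noindent\textbf{C2)} Proving a matching finite-time guarantee for every $K$, and showing that it extends to no moment above the second.

\noindent\textbf{C3)} Showing that refreshing the target only halfway restores a step size independent of $H$ and $K$.
\smallskip

We first set up the recursion, then state and prove the results and compare them with the literature. A four-state example follows.

\section{Stability results via second moments}

Sampling and freezing interact for two reasons.

\smallskip
\noindent\textit{a)} In a direction that is fully fitted within one period, the mean update may contract only by the factor $\gamma$, even when every refresh causes large TD errors.

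\noindent\textit{b)} The sampling noise caused by these errors is stored in the directions that are fitted slowly, and it enters the next target.
\smallskip

\noindent The threshold is the step size at which the second effect can outweigh the first.

\smallskip\noindent\textbf{Notation and scheme.}
We write $\|\cdot\|$ for the Euclidean norm, $\|x\|_X^2=x^\top Xx$, $\preceq$ for the positive semidefinite (PSD) order, and $\be_j$ for the coordinate vectors. For a transition $(s,r,s')$, let $\phi=\phi(s)$ and $\phi'=\phi(s')$ be the features in $\R^d$. Fix $\gamma\in(0,1)$, $\alpha\in(0,1]$ and a deterministic $\theta_0$. Period $t$ starts from $w_{t,0}=\theta_t$ and performs
\begin{align}
w_{t,k+1}=w_{t,k}+\alpha\big(r+\gamma\phi'^\top\theta_t-\phi^\top w_{t,k}\big)\phi,\qquad 0\le k<K, \label{eq:td}
\end{align}
with a new transition at each step. It ends with $\theta_{t+1}=w_{t,K}$. The variant $\theta_{t+1}=(\theta_t+w_{t,K})/2$ is called the \emph{half refresh}, and is used only where stated.

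\smallskip\noindent\textbf{Assumptions.}
A \emph{problem} is a Markov chain with rewards and features that satisfies the following two conditions.

\begin{assumption}[On-policy i.i.d.\ sampling]
The transitions are i.i.d., with $s$ drawn from a stationary law of the chain, $s'$ its successor, and $\E r^2<\infty$.
\end{assumption}

\begin{assumption}[Features]
$\|\phi(s)\|\le1$ for all $s$, and $A:=\E[\phi\phi^\top]\succ0$.
\end{assumption}

Let $C=\E[\phi\phi'^\top]$. For $x\in\R^d$, set $y_x=(\gamma\phi'-\phi)^\top x$. Since $\phi$ and $\phi'$ have the same law, $\E(y_x+\phi^\top x)^2=\gamma^2\|x\|_A^2$, that is,
\begin{align}
2\,\E[y_x\phi^\top x]=-\E y_x^2-(1-\gamma^2)\|x\|_A^2. \label{eq:onpol}
\end{align}
In particular $A-\gamma C$ is invertible, and the TD fixed point is $\theta^\star=(A-\gamma C)^{-1}\E[r\phi]$. Its TD error $\delta^\star=r+y_{\theta^\star}$ satisfies $\E[\delta^\star\phi]=0$, and we put $\sigma_\star^2=\E(\delta^\star)^2$. The error $x_t=\theta_t-\theta^\star$ obeys $x_{t+1}=M_tx_t+\zeta_t$, where the pairs $(M_t,\zeta_t)$ are i.i.d.\ and $\E\zeta_t=0$. The random matrix $M_t$ is the one-period map with zero rewards.

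\subsection{Particularization to sampling alone and to freezing alone}

For $K=1$ we have $Mx=x+\alpha y_x\phi$, and \eqref{eq:onpol} gives
\begin{align}
\E\|Mx\|^2\le\|x\|^2-\alpha(1-\gamma^2)\|x\|_A^2. \label{eq:K1}
\end{align}
Hence TD(0) is mean-square stable for every $\alpha\le1$; cf.~\cite{ls}.

For general $K$, let
\[
R=I-\alpha A,\qquad W=A(I-R^K)^{-1},\qquad u^\star=A^{-1}\E[y_x\phi].
\]
Then $\E[M]x=x+(I-R^K)u^\star$. Denote the eigenvalues of $A$ by $a_i$ and the corresponding components of $u^\star$ by $u_i^\star$. Let $\sigma^2=\E y_x^2-\|u^\star\|_A^2\ge0$ be the residual of the regression of $y_x$ on $\phi$. Expanding the square and using \eqref{eq:onpol},
\begin{align}
\|\E[M]x\|_W^2=\|x\|_W^2-(1-\gamma^2)\|x\|_A^2-\sigma^2-\sum_ia_i(u_i^\star)^2(1-\alpha a_i)^K. \label{eq:mean}
\end{align}
Thus the expected iterates converge to $\theta^\star$ for every $\alpha\le1$ and every $K$. We also record that $z/(e^z-1)\le1$ implies $A\preceq W\preceq A+I/(\alpha K)$.

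\subsection{Main result}

The following two theorems locate the stability threshold when sampling and freezing are both present.

\begin{theorem}[Stability]\label{thm:stable}
Let $\alpha\le1/20$ and $z_0=\frac12\log\frac1{20\alpha}$. Suppose that (i) $\alpha K\le z_0$, or (ii) $160\alpha H\le z_0$, or (iii) the half refresh is used. Then, for every problem and with $\beta=1-(1-\alpha\lambda_{\min}(A))^K$,
\begin{align}
\E\|x_t\|_W^2&\le\Big(1-\frac{\beta}{2H}\Big)^t\|x_0\|_W^2+\frac{40\alpha H\sigma_\star^2}{\beta},\label{eq:last}\\
\frac1T\sum_{t<T}\E\|x_t\|_A^2&\le\frac{2H\|x_0\|_W^2}{T}+40\alpha H\sigma_\star^2.\label{eq:avg}
\end{align}
\end{theorem}

\begin{theorem}[Almost-sure divergence]\label{thm:div}
Let $H\ge4$ and $2^{17}H^{-1}\log H\le\alpha\le1$. For every sufficiently large $K$ there is a problem, with a finite irreducible aperiodic chain and zero rewards, such that for every $\theta_0\ne0$,
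\[
\liminf_{t\to\infty}\frac1t\log\|\theta_t\|>0\qquad\text{almost surely.}
\]
\end{theorem}

If $H\ge4$ and $\alpha\le(\log H)/(640H)$, then $z_0\ge\frac14\log H$ and (ii) holds. The largest step size that is safe for all periods and all problems is therefore
\[
\Theta\Big((1-\gamma)\log\frac1{1-\gamma}\Big)\qquad\text{as }\gamma\to1,
\]
compared with at least $1$ without a target network. The order is the same whether safety means bounded second moments or only the absence of almost-sure divergence. In Thm.~\ref{thm:div} the true value function is zero, so approximation error plays no role.

\begin{proof}[Proof of Thm.~\ref{thm:stable}]
The first two steps bound the noise of one period with a constant that does not depend on $K$. The third compares this bound with the contraction in \eqref{eq:mean}.

Let $y$ be any square-integrable label and let $(\phi_k,y_k)$ be i.i.d.\ copies of $(\phi,y)$. Consider
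\[
u_0=0,\qquad u_{k+1}=u_k+\alpha(y_k-\phi_k^\top u_k)\phi_k.
\]
Define $u^\star$ and $\sigma^2$ as above, with $y$ in place of $y_x$. Then $\E u_k=(I-R^k)u^\star$, and the residual $\bar\delta_k=y-\phi^\top\E u_k$ satisfies
\begin{align}
f_k:=\E\bar\delta_k^2=\sigma^2+\sum_ia_i(u_i^\star)^2(1-\alpha a_i)^{2k}. \label{eq:fk}
\end{align}
With $\varepsilon_k=u_k-\E u_k$ and $\bar f=\frac1K\sum_{k<K}f_k$, we claim that
\begin{align}
\E\|\varepsilon_K\|_W^2\le10\alpha\bar f. \label{eq:var}
\end{align}

\noindent\emph{Step 1:} Let $k_0=\lfloor K/2\rfloor$. We show that
\begin{align}
\E\max_{k_0\le k<K}\bar\delta_k^2\le5\bar f. \label{eq:max}
\end{align}
This is clear for $K=1$, so let $K\ge2$. The largest modulus in a sequence is at most the smallest one plus the total variation. By Cauchy--Schwarz,
\[
\max_{k_0\le k<K}\bar\delta_k^2\le\frac4K\sum_{k=k_0}^{K-1}\bar\delta_k^2+2k_0\sum_{k=k_0}^{K-2}(\bar\delta_{k+1}-\bar\delta_k)^2.
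\]
Since $h(1-h)^{k_0}\le1/(ek_0)$ on $[0,1]$, for $k\ge k_0$ we have
\[
\E(\bar\delta_{k+1}-\bar\delta_k)^2=\sum_ia_i(u_i^\star)^2(\alpha a_i)^2(1-\alpha a_i)^{2k}\le\frac{f_{k-k_0}}{e^2k_0^2}.
\]
As $K\le3k_0$, the expected maximum is at most $(4+6/e^2)\bar f\le5\bar f$.

\smallskip\noindent\emph{Step 2:} Let $\mathcal T(X)=\E[(I-\alpha\phi\phi^\top)X(I-\alpha\phi\phi^\top)]$. This map preserves the PSD order, and $\mathcal T(I)\preceq I-\alpha A$. Hence $\mathcal T^j(I)\preceq I$ and, by telescoping, $\alpha\sum_{j\ge0}\mathcal T^j(A)\preceq I$.

We have $\varepsilon_{k+1}=(I-\alpha\phi_k\phi_k^\top)\varepsilon_k+\alpha\xi_k$, where $\xi_k$ is $\bar\delta_k\phi$ evaluated at the $k$th sample and centered. When this recursion is unrolled, the cross terms have zero mean, because $\xi_k$ is centered and independent of all later samples. Thus, for $X\succeq0$,
\begin{align}
\E\|\varepsilon_K\|_X^2\le\alpha^2\sum_{k<K}\E\big[\bar\delta_k^2\,\phi^\top\mathcal T^{K-1-k}(X)\phi\big]. \label{eq:unroll}
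\end{align}
Taking $X=I$ gives $\E\|\varepsilon_K\|^2\le\alpha^2K\bar f$.

For $X=A$ we use induction on $K$, with the hypothesis that $\mathcal T^j(A)\preceq\frac{2}{\alpha(j+1)}I$ for all $j<K$. This holds for $K=1$. Under the hypothesis, the terms $k<k_0$ of \eqref{eq:unroll} add up to at most $4\alpha\bar f$. By the telescoping bound and \eqref{eq:max}, the others add up to at most $5\alpha\bar f$. So $\E\|\varepsilon_K\|_A^2\le9\alpha\bar f$ for every label.

To advance the induction, take the label $y=\phi^\top v$ with $\|v\|=1$. Then $v-u_K$ is the product of the matrices $I-\alpha\phi_k\phi_k^\top$ applied to $v$, and \eqref{eq:fk} gives $\bar f\le1/(\alpha K)$. Therefore
\[
v^\top\mathcal T^K(A)v=\|R^Kv\|_A^2+\E\|\varepsilon_K\|_A^2\le\frac{1/(2e)+9\alpha}{\alpha K}\le\frac2{\alpha(K+1)}.
\]
This completes the induction, and \eqref{eq:var} follows from $W\preceq A+I/(\alpha K)$.

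\smallskip\noindent\emph{Step 3:} Condition on $x_t=x$. Then $u_k=w_{t,k}-\theta_t$ follows the recursion above with label $y_x+\delta^\star$. Since $\E[\delta^\star\phi]=0$, the term $\delta^\star$ does not change $\E u_k$. Let $u^\star$ and $\sigma^2$ refer to $y_x$ again, and put $z_i=\alpha a_iK$. By \eqref{eq:fk}, \eqref{eq:var} and $(p+q)^2\le2p^2+2q^2$,
\begin{align}
\E\|\varepsilon_K\|_W^2\le20\alpha\Big(\sigma_\star^2+\sigma^2+\sum_ia_i(u_i^\star)^2\min\{1,1/z_i\}\Big). \label{eq:noise}
\end{align}
For the ordinary refresh, $\E\|x_{t+1}\|_W^2=\|\E[M]x\|_W^2+\E\|\varepsilon_K\|_W^2$. The term $20\alpha\sigma^2$ is absorbed by \eqref{eq:mean}. So is every term with $z_i\le z_0$, because then $(1-\alpha a_i)^K\ge e^{-2z_i}\ge20\alpha$. In case (i) there are no other terms. In case (ii), the bound $\|u^\star\|_A^2\le\E y_x^2\le4\|x\|_A^2$ shows that the others add up to at most $80\alpha\|x\|_A^2/z_0\le\|x\|_A^2/(2H)$. In both cases,
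\begin{align}
\E\|x_{t+1}\|_W^2\le\|x\|_W^2-\frac{\|x\|_A^2}{2H}+20\alpha\sigma_\star^2. \label{eq:drift}
\end{align}
In case (iii), $x_{t+1}=x+u_K/2$. We have $\|\E u_K\|_W^2\le\E y_x^2$, so \eqref{eq:onpol} and \eqref{eq:noise} give
\[
\E\|x_{t+1}\|_W^2\le\|x\|_W^2-\tfrac12(1-\gamma^2)\|x\|_A^2-\big(\tfrac12-\tfrac14-5\alpha\big)\E y_x^2+5\alpha\sigma_\star^2,
\]
which also implies \eqref{eq:drift}. Iterating \eqref{eq:drift} with $A\succeq\beta W$ yields \eqref{eq:last}, and summing it yields \eqref{eq:avg}.
\end{proof}

To prove Thm.~\ref{thm:div}, we first let the samples of one period arrive at the times of a unit-rate Poisson process on $[0,\tau]$. Rewards are zero from now on. Let $\mathcal S(\Sigma)=\E[M\Sigma M^\top]$ be the resulting second-moment operator, and let $F=\gamma A^{-1}C$.

With target $x$, the inner iterate has drift $-\alpha A(w-Fx)$, so its mean at time $h$ is $\bar w(h)=Fx+e^{-\alpha Ah}(x-Fx)$. Its martingale part has covariance rate $\alpha^2\E[\delta^2\phi\phi^\top]$, where $\delta$ is the TD error of a fresh sample. Variation of constants and Jensen's inequality give $\mathcal S(\Sigma)\succeq\mathcal M(\Sigma)+\mathcal N(\Sigma)$ for $\Sigma\succeq0$. Here $\mathcal M$ and $\mathcal N$ are the linear, order-preserving maps defined by
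\begin{align}
\mathcal M(\Sigma)&=\bar M\Sigma\bar M^\top,\qquad \bar M=e^{-\alpha A\tau}+(I-e^{-\alpha A\tau})F,\notag\\
\mathcal N(xx^\top)&=\alpha^2\int_0^\tau e^{-\alpha A(\tau-h)}\,\E\big[\bar\delta(h)^2\phi\phi^\top\big]\,e^{-\alpha A(\tau-h)}\,dh, \label{eq:N}
\end{align}
with $\bar\delta(h)=\gamma\phi'^\top x-\phi^\top\bar w(h)$. Growth of second moments could be due to rare events alone. The next lemma converts it into growth of almost every trajectory.

\begin{lemma}[Lifting]\label{lem:lift}
Suppose that, for some problem with a finite irreducible chain and some $\tau>0$, the spectral radius of $\mathcal S$ exceeds $1$. Then the conclusion of Thm.~\ref{thm:div} holds for the same $\alpha$ and $\gamma$.
\end{lemma}

\begin{proof}
We replicate the features so that second moments concentrate, and then control the rare periods in which concentration fails.

\smallskip\noindent\emph{Step 1:} Let $n=\lceil K/\tau\rceil$. The new states are pairs $(s,\nu)$ with $\nu\in\{\pm n^{-1/2}\}^n$. With probability $1-\eta$, the state $s$ moves as before and $\nu$ is kept. With probability $\eta$, they are redrawn independently from the stationary and the uniform law. The product law is stationary, and the chain is irreducible and aperiodic if $\eta>0$. The feature of $(s,\nu)$ is $\sqrt c\,\phi(s)\nu^\top\in\R^{d\times n}$, with $c\in(0,1]$ chosen below. Both assumptions hold, and an inner step reads
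\[
w\mapsto w+c\alpha\big(\gamma\phi'^\top\theta\nu'-\phi^\top w\nu\big)\phi\nu^\top.
\]
Stack $w$ and $\theta$ into $Z\in\R^{2d\times n}$ and let $\Gamma=ZZ^\top$. Since $\nu^\top\nu=1$, the increment of $\Gamma$ is a quadratic form in $(Z\nu,Z\nu')$ with bounded coefficients that do not depend on $n$. Moreover $\E[\nu\nu^\top]=I/n$. Hence
\[
\E[\Gamma_{k+1}\mid Z_k]=(I+\mathcal L/n)\Gamma_k,
\]
where the linear map $\mathcal L$ is independent of $n$ and continuous in $(c,\eta)$.

For $n=1$, the operator $\mathcal S$ of the new problem is obtained by applying $e^{\tau\mathcal L}$ and reading off the $ww$ block. At $(c,\eta)=(1,0)$ it is the given operator. Keeping $c=1$, fix $\eta>0$ so small that its spectral radius $\varrho$ still exceeds $1$. The redrawn transitions give $\E[\bar\delta(h)^2\phi\phi^\top]\succeq\eta\gamma^2\|x\|_A^2A$, so $\mathcal S(xx^\top)\succ0$ for $x\ne0$.

A linear map that preserves the PSD cone has a nonzero PSD eigenvector for its spectral radius~\cite[Ch.~1]{bp}. Let $Y$ be such an eigenvector for the adjoint of $\mathcal S$. Then $\varrho\,x^\top Yx=\tr(Y\mathcal S(xx^\top))>0$ for $x\ne0$, so $Y\succ0$. Put $V(\theta)=\tr(Y\theta\theta^\top)$, and let $M$ denote the $K$-step map of the new problem. Since $(I+\mathcal L/n)^K\to e^{\tau\mathcal L}$ uniformly in $c$, there is $\epsilon\in(0,1)$ such that
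\[
\E V(M\theta)\ge(1+2\epsilon)V(\theta)
\]
for all $\theta$, all $c\in[1-\epsilon,1]$ and all large $K$.

\smallskip\noindent\emph{Step 2:} Normalize $V(\theta)=1$. The constants in $O(\cdot)$ below do not depend on $K$, $c$ or $\theta$. Khintchine's inequality gives
\[
\|\Gamma_{k+1}-\Gamma_k\|_{L^{12}}=O(1/n)\,\|\Gamma_k\|_{L^{12}},
\]
so $\|\Gamma_k\|_{L^{12}}=O(1)$ for $k\le K$. We can write $\Gamma_K-\E\Gamma_K=\sum_{k<K}(I+\mathcal L/n)^{K-1-k}D_k$, with martingale differences satisfying $\|D_k\|_{L^{12}}=O(1/n)$. The matrix powers are $O(1)$, so Burkholder's inequality bounds the $L^{12}$ norm of the sum by $O(n^{-1/2})$. By Markov's inequality,
\begin{align}
\mathbb P\big(V(M\theta)<1+\epsilon\big)=O(n^{-6}). \label{eq:conc}
\end{align}

\noindent\emph{Step 3:} For a fixed sequence of samples, $\det M$ is a polynomial in $c$ of degree at most $Kdn=O(n^2)$, equal to $1$ at $c=0$. Write it as $\prod_j(1-cz_j)$ with $z_j\in\mathbb C$, and let $\log^-p=\max\{-\log p,0\}$. We have $|1-cz|\ge1/2$ if $|z|\le1/2$, and $|1-cz|\ge\frac12|c-\operatorname{Re}(1/z)|$ otherwise. Hence $\int_{1-\epsilon}^1(\log^-|1-cz|)^2dc$ is bounded uniformly in $z$.

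The law of the samples does not depend on $c$. By Cauchy--Schwarz and Fubini, we can therefore fix $c\in[1-\epsilon,1]$ with $\E(\log^-|\det M|)^2=O(n^4)$. In particular, the finitely many possible values of $M$ are all invertible.

Each inner step increases $\|w\|$ by at most $\|\theta\|$, so the operator norm of $M$ is at most $1+K$. Its smallest singular value is thus at least $|\det M|(1+K)^{-dn}$, which gives $\|\log^-V(M\theta)\|_{L^2}=O(n^2)$. With \eqref{eq:conc} and Cauchy--Schwarz,
\[
\E\log V(M\theta)\ge\big(1-O(n^{-6})\big)\log(1+\epsilon)-O(n^{-1}).
\]
For large $K$ this is positive, uniformly in $\theta$. So $\log V(\theta_t)$ has bounded increments and a drift bounded below by a positive constant. The martingale strong law finishes the proof.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:div}]
We construct a problem to which Lemma~\ref{lem:lift} applies. An error travels for about $H$ periods along a line of quickly fitted coordinates. In each period it deposits a fraction of order $\alpha/\log H$ of its energy in slowly fitted coordinates, which feed further lines. After enough generations, the energy is collected and returned to the first line.

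\smallskip\noindent\emph{Step 1:} Let $\ell=\lfloor H/4\rfloor$ and $L=\lceil\log H\rceil$. Take a tree with root $o$ and depth $m\ge1$ in which every internal node $v$ has $\ell L$ children, split into groups $\mathcal C(v,1),\dots,\mathcal C(v,\ell)$ of size $L$. It has $N=(\ell L)^m$ leaves. The parameter vector has a \emph{source} coordinate $(v,0)$ for every node, \emph{cell} coordinates $(v,1),\dots,(v,\ell)$ for every internal node, and one \emph{collector} coordinate $*$.

The chain has a hub state with feature $0$. From the hub it starts one of the following excursions, with probability proportional to its weight, and then returns.

\smallskip
\noindent\textit{a)} For each internal node $v$, with weight $1$, it visits positions $i=\ell,\dots,1$ and then a state with feature $\frac12L^{-1/2}\be_{v,0}$. On entering position $i$ it draws a fresh uniform sign and a fresh uniform child $v'\in\mathcal C(v,i)$. These are part of the state, whose feature is $\frac12(\be_{v,i}\pm\be_{v',0})$.

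\noindent\textit{b)} With weight $N$, it visits three states whose features are, in order,
\[
\tfrac12(NL)^{-1/2}\be_{o,0},\qquad\tfrac12\be_*,\qquad\pm\tfrac12L^{-1/2}\be_{v',0}.
\]
The sign and the leaf $v'$ are drawn uniformly on entering the third state.
\smallskip

The chain is finite and irreducible. All positions $(v,i)$ have the same stationary probability, which we call $4a$, and each stage of excursion \textit{b)} has probability $4Na$. Averaging over the signs shows that $A$ is diagonal, with entries $a$ for cells, $2a/L$ for sources and $Na$ for the collector. The only nonzero entries of $F$ are
\[
F_{(v,i),(v,i-1)}=\gamma\ \ (i\ge2),\qquad F_{(v,1),(v,0)}=\frac{\gamma}{\sqrt L},\qquad F_{(o,0),*}=\frac\gamma2\sqrt{NL}.
\]
Set $\tau=L/(\alpha a)$. The entries of $e^{-\alpha A\tau}$ are then $e^{-L}$ for cells and $e^{-2}$ for sources.

\smallskip\noindent\emph{Step 2:} Group the coordinates of each node into a block, and put the collector first in the block of the root. Then $\bar M$ is block diagonal with lower bidiagonal blocks.

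If $x$ is supported on one block, so is $\bar w(h)$, and we claim that $\mathcal N(xx^\top)$ is diagonal. Off-diagonal terms in \eqref{eq:N} can come only from the features $\frac12(\be_{v,i}\pm\be_{v',0})$, and they cancel if $\bar\delta(h)^2$ does not depend on this sign. That is immediate unless $x$ lies in the block of $v'$. In that case $\phi'^\top x=0$, and the sign disappears on squaring.

Consequently $\mathcal G:=\sum_{j=0}^{\ell}\mathcal N\mathcal M^j$ maps each $\be_p\be_p^\top$ to a nonnegative diagonal matrix. Denote its entry at coordinate $p'$ by $G(p\to p')$.

\smallskip\noindent\emph{Step 3:} We bound three kinds of entries. Let $v$ be internal, $v'\in\mathcal C(v,i)$ and $x=\bar M^{i-1}\be_{v,0}$. Bidiagonality gives $x_{v,i}=0$ and
\[
b:=(Fx)_{v,i}=\frac{\gamma^i(1-e^{-L})^{i-1}}{\sqrt L}\ge\frac{\gamma^{2\ell}}{\sqrt L}\ge\frac1{2\sqrt L}.
\]
At position $(v,i)$ we therefore have $\bar\delta(h)=\frac b2e^{-\alpha ah}$. This position occurs with child $v'$ with probability $4a/L$, and then $\phi_{v',0}^2=1/4$. Since $\int_0^\tau e^{-2\alpha ah}dh\ge1/(4\alpha a)$, \eqref{eq:N} yields
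\begin{align}
G\big((v,0)\to(v',0)\big)\ge\alpha^2e^{-4}\cdot\frac aL\cdot\frac{b^2}4\cdot\frac1{4\alpha a}\ge\frac{\alpha}{64e^4L^2}=:g. \label{eq:g1}
\end{align}
Next, let $v'\in\mathcal C(o,i)$ and $x=\bar M^i\be_*$. The same computation applies with $b$ multiplied by $(1-e^{-2})\frac\gamma2\sqrt{NL}$, so
\begin{align}
G\big(*\to(v',0)\big)\ge\frac{\gamma^2NL}{8}\,g. \label{eq:g2}
\end{align}
Finally, let $v'$ be a leaf and $x=\be_{v',0}$. With probability $4a$ the sample has $\phi=\frac12\be_*$ and $\phi'=\pm\frac12L^{-1/2}\be_{v',0}$, and then $\bar\delta(h)^2=\gamma^2/(4L)$. Hence
\begin{align}
G\big((v',0)\to*\big)\ge\alpha^2\cdot a\cdot\frac{\gamma^2}{4L}\cdot\frac1{4\alpha Na}=\frac{\alpha\gamma^2}{16NL}. \label{eq:g3}
\end{align}

\noindent\emph{Step 4:} Let $\Sigma=\be_*\be_*^\top$. Multiplying \eqref{eq:g1}--\eqref{eq:g3} along the $N$ branches of the tree and summing gives
\[
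\mathcal G^{m+1}(\Sigma)\succeq\frac{\alpha\gamma^4}{128}(\ell Lg)^m\,\Sigma.
\]
Since $\ell\ge H/8$ and $L\le2\log H$, the hypothesis gives $\ell Lg\ge\alpha H/(1024e^4\log H)\ge2$. Fix $m$ so large that $\mathcal G^{m+1}(\Sigma)\succeq2\Sigma$.

Expand the powers $\mathcal G^j$ into words in $\mathcal M$ and $\mathcal N$. All these words are distinct, and those from $\mathcal G^j$ have length at most $(\ell+1)j$. Thus, for $0<\kappa<1$,
\[
\sum_{t\ge0}\kappa^t\tr\mathcal S^t(\Sigma)\ge\sum_{t\ge0}\kappa^t\tr(\mathcal M+\mathcal N)^t(\Sigma)\ge\sum_{j\ge0}\kappa^{(\ell+1)j}\tr\mathcal G^j(\Sigma).
\]
The last series diverges when $\kappa^{(\ell+1)(m+1)}=1/2$. So the spectral radius of $\mathcal S$ is at least $1/\kappa>1$, and Lemma~\ref{lem:lift} applies.
\end{proof}

Below the threshold, freezing still has a cost: Thm.~\ref{thm:stable} has no analogue for higher moments that is valid for all periods.

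\begin{proposition}[Higher moments]\label{prop:tail}
Fix any $\alpha\in(0,1]$, $\gamma\in(0,1)$ and $p>2$. For every sufficiently large $K$ there is a problem with three states, two features and zero rewards for which $\E\|\theta_{2t}\|^p$ grows exponentially from $\theta_0=\be_1$.
\end{proposition}

\begin{proof}
Let $\eta=2/(\alpha K)<1$, and give states $1,2,3$ the features $\be_1$, $\sqrt\eta\,\be_2$, $\be_2$. State $1$ moves to $3$ with probability $\eta$ and to $2$ otherwise, state $3$ moves to $2$, and state $2$ moves to $1$. The stationary law is proportional to $(1,1,\eta)$.

Every update preserves nonnegativity, so $M$ has nonnegative entries. We have $\alpha KA_{22}\ge1$ and $F_{21}=\gamma/(2\sqrt\eta)$, so $\E M_{21}\ge\gamma/(4\sqrt\eta)$. With probability at least $\eta/3$ the last sample of the period is $1\to3$, and then $M_{12}\ge\alpha\gamma$. By independence across periods and Jensen's inequality,
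\[
\E\|\theta_{2t}\|^p\ge\big(\E M_{12}^p\;\E M_{21}^p\big)^t\ge\Big[\frac\eta3\Big(\frac{\alpha\gamma^2}{4\sqrt\eta}\Big)^p\Big]^t.
\]
The bracket tends to infinity with $K$.
\end{proof}

\subsection{Discussion}\label{sec:disc}

The closest work is~\cite{source}, which motivated our question by separating the noise due to the target from the noise due to the working variable. For linear TD, its condition requires $\gamma\|C\|<\lambda_{\min}(A)$ in spectral norm. A comparison of this kind also underlies the deterministic analysis in~\cite{asadi}. Thm.~\ref{thm:stable} needs no such condition, and $\lambda_{\min}(A)$ appears neither in its step sizes nor in the floor of \eqref{eq:avg}. Unlike~\cite{source}, it is restricted to linear on-policy learning. The bounds in~\cite{fellows} assume uniformly bounded variance, which excludes the mechanism of Thm.~\ref{thm:div}. The analyses in~\cite{leehe,wille} work through the accuracy of the inner regression.

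It was known that changing the target period can destabilize the \emph{expected} update when the sampling distribution is unrestricted~\cite{piche,wu}, and that unequal step sizes within a period can cause instability~\cite{zz}. The preconditioned form of $\E M$ behind \eqref{eq:mean} is from~\cite{wu}. In Thm.~\ref{thm:div} the samples are on-policy, the step size is constant, and the expected update is a contraction. To our knowledge, divergence in this setting has not been shown before. For $K=1$, high moments can fail at a fixed step size~\cite{durmus}, but a step size of order $(1-\gamma)/p$ stabilizes the $p$th moment for every problem~\cite{samsonov}. Prop.~\ref{prop:tail} shows that no such guarantee is uniform in $K$.

Some ingredients of the proofs have precedents. Step~2 of Thm.~\ref{thm:stable} is a last-iterate bound for least squares in the spirit of~\cite{varre}; we prove it directly because the step size must not depend on $K$. Destabilization by multiplicative noise is classical~\cite{khas}, as is the concentration of second-order statistics of online learning in high dimension~\cite{saad}.

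We have not optimized the constants, and the periods and dimensions in Thm.~\ref{thm:div} are large and are not quantified. The threshold is sharp for the worst case over $K$. Its value for each fixed $K$, and its analogue for Markovian samples, are not determined here.

\section{Numerical example}

Mean-square instability already occurs in a small problem, for which the numbers below follow from a closed formula. Take four states $(s_1,s_2)\in\{\pm1\}^2$, with $s_1'=-s_1$ and $s_2'$ drawn uniformly. The rewards are zero, and the features are $(\sqrt{a_1}s_1,\sqrt{a_2}s_2)$ with $a_1+a_2=1$. Writing $\theta^{(1)}$ for the first coordinate of the target, set $v=w+\gamma\theta^{(1)}\be_1$. Each inner step multiplies $(\E v_1^2,\E v_2^2)^\top$ by
\[
B=\begin{pmatrix}(1-\alpha a_1)^2&\alpha^2a_1a_2\\ \alpha^2a_1a_2&(1-\alpha a_2)^2\end{pmatrix}
\]
and adds a nonnegative vector. It multiplies $\E v_1$ by $1-\alpha a_1$. Hence $\E(\theta^{(1)}_{t+1})^2\ge\chi_K\,\E(\theta^{(1)}_t)^2$, where
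\[
\chi_K=\gamma^2-2\gamma(1+\gamma)(1-\alpha a_1)^K+(1+\gamma)^2(B^K)_{11}.
\]

For $\alpha=1$ we have $(B^K)_{11}=a_2^2(a_1^2+a_2^2)^{K-1}$. With $\gamma=0.99$ and $a_2=1/4$, this gives $\chi_K\approx1.015$, $1.025$, $1.014$ and $1.003$ for $K=3,4,5,6$. The second moment thus diverges for these periods, whereas it tends to zero for $K=1$ by \eqref{eq:K1}.

Next take $\alpha=1$, $\gamma=0.997$ and $a_2=0.1$. Averaging $\chi_K$ over a Poisson law of mean $\tau=10$ gives at least
\[
\gamma^2-2\gamma(1+\gamma)e^{-9}+(1+\gamma)^2e^{-1.8}/82>1.001.
\]
Lemma~\ref{lem:lift} then produces a larger problem with almost-sure divergence at $\gamma=0.997$.

Finally, let $\alpha$ be small and $a_2=1/(\alpha K)\le1/2$. Then
\[
(B^K)_{11}\ge B_{12}^2B_{22}^{K-2}\ge\frac{\alpha^2}{4e^2K^2},\qquad(1-\alpha a_1)^K\le e^{1-\alpha K}.
\]
If $\alpha K\ge5\log(1/\alpha)$, the first quantity exceeds the second, so $\chi_K>1$ for $\gamma$ close to one. Condition (i) of Thm.~\ref{thm:stable} is therefore also sharp up to a constant factor.

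\section{Conclusion}

Sampling and freezing each preserve the stability of on-policy linear TD learning, but together they can cause almost-sure divergence. Requiring stability for every target period reduces the admissible step size from a constant to $\Theta((1-\gamma)\log\frac1{1-\gamma})$, and even then no moment above the second is guaranteed. Requiring mean-square stability for every discount factor limits the period to $\Theta(\alpha^{-1}\log(1/\alpha))$. The half refresh is mean-square stable for all periods and discount factors whenever $\alpha\le1/20$.

\begin{thebibliography}{99}
\bibitem{sutton} R.~S. Sutton, ``Learning to predict by the methods of temporal differences,'' \emph{Mach. Learn.}, 1988.
\bibitem{baird} L. Baird, ``Residual algorithms: Reinforcement learning with function approximation,'' in \emph{ICML}, 1995.
\bibitem{tvr} J.~N. Tsitsiklis and B. Van Roy, ``An analysis of temporal-difference learning with function approximation,'' \emph{IEEE Trans. Autom. Control}, 1997.
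\bibitem{bhandari} J. Bhandari, D. Russo, and R. Singal, ``A finite time analysis of temporal difference learning with linear function approximation,'' in \emph{COLT}, 2018.
\bibitem{ls} C. Lakshminarayanan and C. Szepesv\'ari, ``Linear stochastic approximation: How far does constant step-size and iterate averaging go?,'' in \emph{AISTATS}, 2018.
\bibitem{mnih} V. Mnih et al., ``Human-level control through deep reinforcement learning,'' \emph{Nature}, 2015.
\bibitem{leehe} D. Lee and N. He, ``Target-based temporal-difference learning,'' in \emph{ICML}, 2019.
\bibitem{zhang} S. Zhang, H. Yao, and S. Whiteson, ``Breaking the deadly triad with a target network,'' in \emph{ICML}, 2021.
\bibitem{fellows} M. Fellows, M.~J.~A. Smith, and S. Whiteson, ``Why target networks stabilise temporal difference methods,'' in \emph{ICML}, 2023.
\bibitem{asadi} K. Asadi, S. Sabach, Y. Liu, O. Gottesman, and R. Fakoor, ``TD convergence: An optimization perspective,'' in \emph{NeurIPS}, 2023.
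\bibitem{lee} D. Lee, ``Target updates may stabilize linear Q-learning: Periodic and soft dynamics,'' arXiv:2606.02645, 2026.
\bibitem{source} I. van der Werf, S. Rozada, and A.~G. Marques, ``A contraction framework for stochastic operators with bootstrapping: Application to TD learning,'' arXiv:2609.29961, 2026.
\bibitem{bp} A. Berman and R.~J. Plemmons, \emph{Nonnegative Matrices in the Mathematical Sciences}, SIAM, 1994.
\bibitem{wille} B. Wille, S. Weissmann, T. Aach, S. Kassing, and L. D\"oring, ``On target update schedules in Q-learning under independent and Markovian sampling,'' arXiv:2612.27450, 2026.
\bibitem{piche} A. Pich\'e et al., ``Bridging the gap between target networks and functional regularization,'' \emph{Trans. Mach. Learn. Res.}, 2023.
\bibitem{wu} Z. Wu, A. Greenwald, and R. Parr, ``A unifying view of linear function approximation in off-policy RL through matrix splitting and preconditioning,'' 2025.
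\bibitem{zz} X. Zhang and X. Zhang, ``Reversing two gradient steps can destabilize learning with rebuilt targets,'' arXiv:2612.01025, 2026.
\bibitem{durmus} A. Durmus, E. Moulines, A. Naumov, S. Samsonov, K. Scaman, and H.-T. Wai, ``Tight high probability bounds for linear stochastic approximation with fixed stepsize,'' in \emph{NeurIPS}, 2021.
\bibitem{samsonov} S. Samsonov, D. Tiapkin, A. Naumov, and E. Moulines, ``Improved high-probability bounds for the temporal difference learning algorithm via exponential stability,'' in \emph{COLT}, 2024.
\bibitem{varre} A. Varre, L. Pillaud-Vivien, and N. Flammarion, ``Last iterate convergence of SGD for least-squares in the interpolation regime,'' in \emph{NeurIPS}, 2021.
\bibitem{khas} R. Khasminskii, \emph{Stochastic Stability of Differential Equations}, 2nd ed., Springer, 2012.
\bibitem{saad} D. Saad and S.~A. Solla, ``On-line learning in soft committee machines,'' \emph{Phys. Rev. E}, 1995.
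\end{thebibliography}
\end{document}
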